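# Approximate Inference and the Diagonal Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Fulk and Jain that a single machine **Ap**-identifies all recursive functions. The machine repeats the data it has seen and predicts $\varphi_x(x)$ at every other argument $x$. A variant meets the criterion with the exact sets of correct predictions as witnesses. The proof that no fixed positive density of approximation can be guaranteed is also shortened.

## 1 Introduction

In the model of inductive inference due to Gold (1967), a learner succeeds by settling on a correct program, and no learner succeeds on all recursive functions. Fulk and Jain (1994), guided by the view that science advances through ever better approximations, proposed the weaker criterion of **Ap**-identification. It asks that the successive conjectures be correct on an increasing sequence of sets, which exhausts the arguments and infinitely often grows by an infinite amount. Their main result (their Theorem 4) is that one machine meets this criterion on every recursive function.

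Their machine divides the arguments into infinitely many infinite columns and runs a separate inference process for each. The process for column $i$ simulates the programs with index at most $i$ under a time bound, ranks them by their first apparent error, and selects the best. The selected programs are combined and then patched with the data. The verification rests on the convergence of all but finitely many of these processes to programs for the target. The other proof known to us is that of Gao, Stephan and Zilles (2015, Theorem 7). They obtain the result as part of a stronger theorem, by constructing a learner which satisfies two further criteria at the same time.

The purpose of this paper is to show that the inference processes can be dropped altogether. Our machine does not test, compare or select programs, so the proof needs no complexity measure and no convergence argument. It rests on one observation: a recursive function agrees with the diagonal function $x \mapsto \varphi_x(x)$ at each of its own infinitely many indices.

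That observation is classical. It is the reason no recursive function is diagonally non-recursive (see Kjos-Hanssen, Merkle and Stephan (2011) for this notion). Patching a program with the data is also standard, and is the one step we retain from Fulk and Jain. We have not found it noted before that these two ingredients suffice.

Section 4 contains the whole proof. Sections 5 and 6 are supplementary.

## 2 Notation

We write $N$ for $\{0,1,2,\ldots\}$, $[0,n)$ for $\{x \in N \mid x<n\}$, and $\mathrm{card}(S)$ for the size of $S$. The class of total recursive functions is $\mathcal{R}$, and $\langle\cdot,\cdot\rangle$ is a recursive bijection from $N\times N$ to $N$.

Fix any acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial recursive functions. We use two textbook facts about it (Rogers (1967)).

* *The s-m-n theorem.* If $\theta$ is a partial recursive function of two arguments, then there is a total recursive $g$ with $\varphi_{g(a)}(x)=\theta(a,x)$ for all $a$ and $x$.
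* *The padding lemma.* Every partial recursive function has infinitely many indices.

## 3 Preliminaries

The letters $\sigma$ and $\tau$ stand for finite sequences of natural numbers, coded effectively as numbers. A sequence $\sigma$ has length $|\sigma|$ and entries $\sigma(0),\ldots,\sigma(|\sigma|-1)$. We write $\tau\supseteq\sigma$ if $\tau$ extends or equals $\sigma$, and $f[n]$ for $(f(0),\ldots,f(n-1))$.

An *inductive inference machine* (IIM) is a total recursive map $\mathbf{M}$ from finite sequences to indices. Its conjecture after $n$ values of $f$ is the partial function $\varphi_{\mathbf{M}(f[n])}$.

## 4 Approximating Every Recursive Function

**Definition 1** (Fulk and Jain (1994)) $\mathbf{M}$ **Ap**-*identifies*, or *approximates*, $f$ iff there are proper subsets $S_0,S_1,\ldots$ of $N$ with the following properties.

(i) $\varphi_{\mathbf{M}(f[n])}(x)=f(x)$ whenever $x\in S_n$.

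(ii) $S_0\subseteq S_1\subseteq S_2\subseteq\cdots$.

(iii) $\bigcup_n S_n=N$.

(iv) $S_{n+1}-S_n$ is infinite for infinitely many $n$.

We call such sets *witnesses*. They are not required to be recursive, nor to contain every argument at which the conjecture is correct.

**Theorem 2** (Fulk and Jain (1994), Theorem 4) *Some IIM approximates all $f\in\mathcal{R}$.*

PROOF. By the s-m-n theorem there is an IIM $\mathbf{M}$ such that

$$\varphi_{\mathbf{M}(\sigma)}(x)=\begin{cases}\sigma(x), & \text{if } x<|\sigma|;\\ \varphi_x(x), & \text{otherwise.}\end{cases}$$

Let $f\in\mathcal{R}$. The set $\{x\mid\varphi_x=f\}$ is infinite by the padding lemma. Split it into pairwise disjoint infinite sets $A_0,A_1,\ldots$, and put

$$S_n=[0,n)\cup\bigcup_{i<n}A_i .$$

Let $x\in S_n$. If $x<n$, then $\varphi_{\mathbf{M}(f[n])}$ copies $f(x)$ from the data. Otherwise $x$ is an index of $f$, and the value is $\varphi_x(x)=f(x)$. This gives (i). The sets $S_n$ increase and contain $[0,n)$, which gives (ii) and (iii). Finally, for every $n$, the difference $S_{n+1}-S_n$ contains the infinite set $A_n-[0,n)$. This gives (iv), and also $S_n\neq N$. □

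In this proof the witnesses grow by admitting predictions which were correct all along. Fulk and Jain expressly allow witnesses of this kind. However, the simplicity of the argument does not depend on that freedom. The following strengthening of Theorem 2 makes the conjectures themselves improve, and its proof is about as short.

**Proposition 3** *There is an IIM $\mathbf{M}$ which approximates each $f\in\mathcal{R}$ with the witnesses*
$$S_n=\{x\mid \varphi_{\mathbf{M}(f[n])}(x)=f(x)\}.$$

PROOF. By the s-m-n theorem choose $\mathbf{M}$ such that, for $x=\langle e,y\rangle$,

$$\varphi_{\mathbf{M}(\sigma)}(x)=\begin{cases}\sigma(x), & \text{if } x<|\sigma|;\\ \varphi_e(x), & \text{if } e<|\sigma|\le x;\\ \text{undefined}, & \text{otherwise.}\end{cases}$$

Condition (i) holds by the definition of $S_n$. Conditions (ii) and (iii) hold because

$$S_n=[0,n)\cup\{x=\langle e,y\rangle\mid e<n \text{ and } \varphi_e(x)=f(x)\}.$$

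None of the infinitely many numbers $\langle n,y\rangle\ge n$ lies in $S_n$, so $S_n\ne N$. If $\varphi_n=f$, then all of them lie in $S_{n+1}$. Hence (iv) follows from the padding lemma. □

## 5 The Density of the Approximations

Fulk and Jain also ask how large the witnesses can be made.

**Definition 4** The *density* of $S\subseteq N$ is $\mathbf{d}(S)=\liminf_{m\to\infty}\mathrm{card}(S\cap[0,m))/m$.

**Definition 5** (Fulk and Jain (1994)) For $0\le d\le1$, $\mathbf{M}$ $\mathbf{DAp}^d$-*identifies* $f$ iff it approximates $f$ with witnesses satisfying $\lim_{n\to\infty}\mathbf{d}(S_n)\ge d$.

They remark that, with a suitable pairing function, their machine attains a positive limiting density on each recursive function. The machine of Proposition 3 does so too. Take $\langle e,y\rangle=2^e(2y+1)-1$. If $\varphi_e=f$ and $n>e$, then $S_n$ contains the arithmetic progression $\{\langle e,y\rangle\mid y\in N\}$, so $\mathbf{d}(S_n)\ge2^{-e-1}$.

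They further show that no positive bound holds for all $f$ at once. Their argument uses the operator recursion theorem and nested diagonalizations, whose depth grows as $d$ decreases; it is written out for $d>1/3$. We keep their diagonalization step, but one level suffices for every $d$. The nesting is replaced by a familiar device from the study of densities of r.e. sets (compare Downey, Jockusch and Schupp (2013)): a rational number, fixed in advance, tells us when nearly all of a set has been enumerated.

**Theorem 6** (Fulk and Jain (1994), Theorem 13) *If $0<d\le1$, then no IIM $\mathbf{DAp}^d$-identifies all $f\in\mathcal{R}$.*

PROOF. The plan is to wait until nearly all the convergent values of a conjecture on a long interval have appeared, and then to contradict them.

Fix $\mathbf{M}$, and let $\epsilon=d/2$. Let $D(\tau,m)$ be the set of $x<m$ at which $\varphi_{\mathbf{M}(\tau)}$ converges, and put

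$$a=\inf_\sigma\ \sup\left\{\frac{\mathrm{card}(D(\tau,m))}{m}\ \middle|\ \tau\supseteq\sigma,\ m>|\tau|^2\right\}.$$

Choose a rational $q$, possibly negative, with $q<a<q+\epsilon$. The two inequalities give the following.

(a) For every $\sigma$ there are $\tau\supseteq\sigma$ and $m>|\tau|^2$ with $\mathrm{card}(D(\tau,m))>qm$.

(b) There is a $\sigma_0$ such that $\mathrm{card}(D(\tau,m))<(q+\epsilon)m$ for all $\tau\supseteq\sigma_0$ and $m>|\tau|^2$.

Starting from this $\sigma_0$, perform stages $s=0,1,2,\ldots$.

*Stage $s$.*

1. Search for $\tau_s\supseteq\sigma_s$, $m_s>|\tau_s|^2$ and a set $W_s\subseteq D(\tau_s,m_s)$ with $\mathrm{card}(W_s)>qm_s$.
2. Extend $\tau_s$ to a sequence $\sigma_{s+1}$ of length $m_s$. At each new position $x$, use the value $\varphi_{\mathbf{M}(\tau_s)}(x)+1$ if $x\in W_s$, and $0$ otherwise.

The condition in step 1 is recursively enumerable, and by (a) the search succeeds. Also $|\sigma_{s+1}|>|\sigma_s|$. So the $\sigma_s$ are initial segments of a total recursive function $f$.

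Suppose that sets $S_n$ satisfy (i) and (ii) for $\mathbf{M}$ and $f$. Fix $n$, and let $s\ge n$. Since $\tau_s$ is an initial segment of $f$ of length at least $n$, the conjecture $\varphi_{\mathbf{M}(\tau_s)}$ is correct on $S_n$. Thus $S_n\cap[0,m_s)$ and $W_s$ are both subsets of $D(\tau_s,m_s)$, and by step 2 they can meet only below $|\tau_s|$. By (b),

$$\mathrm{card}(S_n\cap[0,m_s))\ \le\ (q+\epsilon)m_s-qm_s+|\tau_s|\ \le\ \epsilon m_s+\sqrt{m_s}.$$

As $m_s\to\infty$, it follows that $\mathbf{d}(S_n)\le\epsilon=d/2$ for every $n$. So $\mathbf{M}$ does not $\mathbf{DAp}^d$-identify $f$. □

## 6 Further Considerations

Fulk and Jain informally discuss data containing errors that are later corrected. The proof of Theorem 2 applies directly when the data arrive in any order and finitely many reports are wrong. The machine patches the diagonal function with the latest report on each argument. Until the last error has been corrected, take $S_n=\emptyset$. From then on, let $S_n$ consist of $\bigcup_{i<n}A_i$ and the arguments reported so far.

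They also ask whether a machine can approximate all of $\mathcal{R}$ while almost all of its conjectures differ from the target at only finitely many arguments. Gao, Stephan and Zilles (2015) answered this affirmatively. The conjectures of our machines diverge at infinitely many arguments, so we do not reprove that stronger result.

Finally, the proof says something about the criterion itself. In Theorem 2 the prediction at an unobserved argument does not depend on the data at all, and in Proposition 3 it depends only on how many data have been seen. Thus **Ap**-identification of $\mathcal{R}$ does not require a machine to generalize from its observations, even if the witnesses must be the exact sets of correct predictions and have positive limiting density.
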